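# Large Scale Prediction with Boosted Trees: A Sharp Oracle Inequality and Failure on Sparse Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a universal constant, the worst-case limiting risk of gradient boosting with greedy CART trees on high dimensional additive models of bounded total variation. The risk is zero for stumps and of order $1/K$ for every depth $K\ge2$, whatever the learning rate in $(0,1)$ and even with the best stopping time. Thus the consistency that Klusowski and Tian proved for single trees and random forests does not pass to boosted trees of fixed depth. The failure can be total. For any finite grid of depths $K\ge 2$ and learning rates, we construct one sparse linear model on which boosting explains an arbitrarily small fraction of the signal variance. This persists under row and column subsampling, for almost as many rounds as there are variables. The upper bound comes from an oracle inequality, valid for arbitrary designs, which also gives consistency when the depth diverges slowly.

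*Keywords:* CART; gradient boosting; additive models; inconsistency; oracle inequality

## 1 Introduction

Decision trees are used in three main ways: alone, averaged in a random forest, or added up by gradient boosting (Friedman, 2001, 2002). Boosting underlies XGBoost (Chen and Guestrin, 2016) and is a standard method for tabular data.

Klusowski and Tian (2024) proved that the first two methods are consistent for additive models of bounded total variation. Their theorem allows any distribution of the predictors and a dimension that is sub-exponential in the sample size. One expects the same of boosting, since each new tree is meant to correct the errors of its predecessors.

The difficulty is that a tree of depth two or more inserts interactions into the fit even when the truth has none. Later trees choose their splits one variable at a time, so they may never find these interactions again. We show that this happens, and we measure its cost. Informally:

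> *On large scale additive models, boosting CART trees of depth $K\ge2$ has worst-case limiting risk of order $1/K$, the same as the guarantee for one such tree. On some sparse linear models it does essentially no better than a constant, even with tuning and subsampling.*

### 1.1 Prior art

**Trees and forests.** Klusowski and Tian (2024) showed that a CART tree of depth $K$ fits as well as any additive function, up to a term of order $1/K$. Faster rates are known under additional structural conditions (Mazumder and Wang, 2023; Xu, Cai and Tan, 2026). Greedy trees are also known to perform badly on certain targets with interactions (Blanc, Lange and Tan, 2019; Tan, Klusowski and Balasubramanian, 2024). In our examples the target is linear, and the algorithm creates the interactions itself.

**Boosting.** The classical convergence and consistency theorems assume that each round selects a best or nearly best member of a fixed class (Zhang and Yu, 2005; Bühlmann, 2006; Bartlett and Traskin, 2007; Biau and Cadre, 2017). CART does so only at depth one. Zozoulenko et al. (2026) allow greedy trees, with bounds expressed through the quality of the individual updates. Dombry and Duchamps (2022) replace greedy splits by randomized softmax splits and prove weak convergence of a population limit in fixed dimension. Ki and Guntuboyina (2026) study the optimization problem that XGBoost approximates, and list guarantees for the greedy algorithm as an open problem.

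### 1.2 Related work

Two ideas in our lower bound have clear antecedents. A long product of projections can rotate a vector while barely shortening it. This fact is familiar from the quantum Zeno effect and from the construction of divergent products of projections (Kopecká and Paszkiewicz, 2017). Also, a greedy tree rarely selects a variable that resembles many irrelevant ones, which drives the lower bounds of Tan, Klusowski and Balasubramanian (2024). Our short argument for stumps follows Jones (1987).

### 1.3 Organization

Sections 2 and 3 give the setting and the algorithm. Section 4 states the main results, Section 5 explains the lower bound, and Section 6 concludes. Complete proofs are in the supplementary material.

## 2 Statistical framework

We observe $N$ independent copies of $(\mathbf x,y)\in\mathbb R^p\times\mathbb R$, where $y=g^*(\mathbf x)+\varepsilon$ and $\mathbb E(\varepsilon\mid\mathbf x)=0$. The dimension and the distribution may depend on $N$, subject to

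$$
\sup_N\|g^*\|_\infty<\infty,\qquad \mathbb P(|\varepsilon|\ge u)\le2e^{-u^2/(2\sigma^2)}\quad(u\ge0),\tag{1}
$$

with $\sigma>0$ fixed. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathbb P)$. The risk of a fit $f$ is $\|f-g^*\|^2$.

Let $\mathcal G^1$ be the class of additive functions $g(\mathbf x)=\sum_jg_j(x_j)$. The norm $\|g\|_{\rm TV}$ is the infimum of $\sum_j{\rm TV}(g_j)$ over such representations. A linear function $\boldsymbol\beta^T\mathbf x$ on $\{-1,1\}^p$, extended to $\mathbb R^p$ by clipping each coordinate, has $\|g\|_{\rm TV}=2\|\boldsymbol\beta\|_1$ and $\|g\|_\infty=\|\boldsymbol\beta\|_1$.

## 3 Gradient boosting methodology

### 3.1 Greedy tree construction

CART (Breiman et al., 1984) divides a node by the split $\{x_j\le s\},\{x_j>s\}$ that most reduces the sum of squared errors. It continues to depth $K$, or until no available variable separates the points in the node. Each leaf outputs the mean of its responses.

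We use the following deterministic bound.

**Theorem 3.1** (Klusowski and Tian, 2024, Theorem 4.2). *Let $h$ be the depth $K$ CART fit to any data $(\mathbf x_i,r_i)_{i\le n}$. Then, for all $g\in\mathcal G^1$,*

$$
\frac1n\sum_i(r_i-h(\mathbf x_i))^2\le\frac1n\sum_i(r_i-g(\mathbf x_i))^2+\frac{\|g\|_{\rm TV}^2}{K+3}.
$$

### 3.2 Boosting algorithm

Fix a depth $K$ and a learning rate $\nu$. Start from $\hat f_0=0$ and set

$$
\hat f_{m+1}=\hat f_m+\nu h_m,
$$

where $h_m$ is the depth $K$ CART fit to the residuals $y_i-\hat f_m(\mathbf x_i)$. Starting from the sample mean $\bar y$ changes no split and only adds $(1-\nu)^m\bar y$ to $\hat f_m$.

In stochastic boosting, each tree is fitted to a subsample of the observations, and each node is offered a subset of the variables. Ties between variables are broken by a random ranking. We regard all these choices as drawn in advance for each round and each position in the tree.

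**Assumption 1.** The subsamples, offered sets and rankings are independent of the data. Their joint law is invariant under relabeling the variables. For a fixed $\alpha\in(0,1]$, each subsample is a set of at least $\alpha N$ observations, and each offered set has at least $\alpha p$ variables.

This covers column subsampling by tree, by level or by node. We call the case $\alpha=1$ *plain boosting*.

## 4 Main results

### 4.1 Oracle inequality

Our first result shows that the spurious interactions never add up to more than a constant multiple of the error bound for one tree.

**Theorem 4.1** (Oracle inequality for boosted CART). *Assume (1) and Assumption 1, with all variables offered at every node. Let $K\ge1$, $m\ge1$, $\nu\in(0,1]$ and $g\in\mathcal G^1$ be deterministic, possibly depending on $N$. Then*

$$
\|\hat f_m-g^*\|^2\le3\|g-g^*\|^2+\frac{4\|g\|_{\rm TV}^2}{K+3}+e^{-\nu m/2}\|g^*\|^2+O_{\mathbb P}(\Delta_N),
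$$

*where $\Delta_N=m^34^Ke^{2\nu m}\log(N)\sqrt{K\log(Np)/N}$.*

**Corollary 4.2** (Consistency with diverging depth). *In this setting, fix $\nu$ and suppose that $g^*\in\mathcal G^1$, $\sup_N\|g^*\|_{\rm TV}<\infty$ and $\log p=O(N^{1-\xi})$ for some $\xi\in(0,1)$. Take $K=\lfloor(\xi/8)\log_2N\rfloor$ and $m=\lceil(2/\nu)\log K\rceil$. Then $\|\hat f_m-g^*\|^2=O_{\mathbb P}(1/\log N)$.*

### 4.2 Failure on sparse linear models

In practice the depth is small and fixed, and one relies on the number of rounds to remove the bias. Our main theorem shows that this can fail completely.

**Theorem 4.3** (Boosted CART can learn almost nothing). *Let $\eta\in(0,1)$, and let $\mathcal H$ be a finite set of pairs $(K,\nu)$ with $K\ge2$ and $0<\nu<1$. There are a finitely supported vector $\boldsymbol\beta$ with $\|\boldsymbol\beta\|_1=1/2$ and, for each large $p$, a distribution on $\{-1,1\}^p$ with the following properties.*

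*The function $g^*(\mathbf x)=\boldsymbol\beta^T\mathbf x$ has mean zero and a positive variance that does not depend on $p$. Let $\varepsilon\sim\mathcal N(0,\sigma^2)$ be independent of $\mathbf x$, with any $\sigma>0$. Let $p\to\infty$ and $\log p=o(N)$.*

*(a) Under Assumption 1, with probability tending to one,*

$$
\min_{(K,\nu)\in\mathcal H}\ \min_{m\le p/\log^2p}\|\hat f_m-g^*\|^2\ge(1-\eta)\operatorname{Var}(g^*).
$$

*(b) For plain boosting with $p\ge N^3$, the same holds with the infimum over all $m\ge0$.*

*(c) If $\mathcal H=\{(K,\nu)\}$, the model can be chosen with $\operatorname{Var}(g^*)\ge c_\eta/K$, where $c_\eta>0$ depends only on $\eta$.*

The minimum is inside the probability, so the theorem covers every data-driven choice of grid point and stopping time in the stated range. When $\log p\asymp N^{1-\xi}$, part (a) covers $\exp(cN^{1-\xi})$ rounds.

In that same regime, these models are easy for other methods. A single CART tree and a random forest, each of depth proportional to $\log N$, are consistent (Klusowski and Tian, 2024, Corollaries 4.4 and 7.2). So is componentwise linear boosting (Bühlmann, 2006).

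### 4.3 The worst-case limiting risk

Consider all sequences of additive models satisfying (1), with $\|g^*\|_{\rm TV}\le1$, $\|g^*\|_\infty\le1$ and $\log p=O(N^{1-\xi})$ for some $\xi\in(0,1)$. Let $\mathfrak R(K,\nu)$ be the infimum of all $t$ such that plain boosting satisfies

$$
\mathbb P\Big(\inf_{m\ge0}\|\hat f_m-g^*\|^2>t\Big)\to0
$$

along every such sequence.

**Corollary 4.4.** *There is a universal $c>0$ such that, for every $\nu\in(0,1)$,*

$$
\mathfrak R(1,\nu)=0,\qquad \frac cK\le\mathfrak R(K,\nu)\le\frac4{K+3}\quad(K\ge2).
$$

In particular, lowering a fixed learning rate improves the worst case by at most a constant factor.

## 5 Why boosting fails

A *sign* is a $\{-1,1\}$-valued random variable. The construction has three ingredients.

1. Suppose that $u$ and $v=uA$ are predictors, where $u$ is a uniform sign independent of the sign $A$. A tree that splits on the *gate* $u$ and then on the *key* $v$ fits a multiple of $A$. Small linear effects on a sequence of gates therefore make boosting fit a prescribed sequence $A_1,\dots,A_n$.

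2. A suitable sequence turns the residual from the signal $S$ into an independent latent sign $W$, with almost no loss of norm.

3. Correlations among the predictors are arranged so that the shrunken update cancels each gate's coefficient exactly. The gates and keys then resemble a large number of decoys and are not selected again. Without them, $W$ cannot be predicted outside a rare event.

Fix $\delta\in(0,1/5]$. The next lemma supplies the second ingredient.

**Lemma 5.1** (Rotation). *Let $S,W$ be independent uniform signs, $\nu\in(0,1)$ and $n=\lceil20/(\delta\nu)\rceil$. There are uniform signs $A_1,\dots,A_n$ such that the recursion*

$$
\rho_0=S,\qquad\gamma_k=\mathbb E(\rho_{k-1}A_k),\qquad\rho_k=\rho_{k-1}-\nu\gamma_kA_k
$$

*satisfies $\|\rho_k\|\le1$, $\gamma_k\ge\delta/20$ and $\mathbb E(\rho_nW)\ge1-\delta$.*

Let $I$ be a Bernoulli variable with $\mathbb P(I=1)=\kappa:=\delta/40$. A *masked copy* of a sign $x$ is

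$$
Ix+(1-I)\chi,
$$

where $\chi$ is a fresh uniform sign independent of everything else.

A *core model* consists of $I$, a finite collection $\mathcal C$ of signs, a subcollection $\mathcal M\subset\mathcal C$, and a linear combination $g$ of the members of $\mathcal C$. We require $\mathbb Eg=0$ and $1\le\operatorname{Var}g\le1+\delta$. Its *candidates* are the members of $\mathcal C$, one masked copy of each member of $\mathcal M$, and one independent uniform sign.

For a residual $r$, the *score* of a sign $x$ at a node $\mathrm t$ is

$$
\frac{|\operatorname{Cov}(r,x\mid\mathrm t)|}{\sqrt{\operatorname{Var}(x\mid\mathrm t)}},
$$

or zero if $x$ is constant there. Its square is the CART impurity gain. *Population boosting* starts from $r_0=g$, grows each tree by maximizing this score over the candidates, and sets $r_{m+1}=r_m-\nu\,\mathbb E(r_m\mid\text{leaf})$.

**Definition 5.2.** A core model is a *trap* for $(K,\nu)$ if there are an integer $m_0$, a collection $\mathcal S\subset\mathcal M$ of *secret* variables, a random vector $Z$ and a sign $W$ such that:

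- **(T1)** In the first $m_0$ population trees, every node of depth less than $K$ has a unique candidate of maximal score, and this candidate belongs to $\mathcal C$.
- **(T2)** The variables $I$ and $r_{m_0}$, the members of $\mathcal C\setminus\mathcal S$, and the products $Ix$ for $x\in\mathcal S$ are functions of $Z$. On $\{I=0\}$, each $x\in\mathcal S$ is uniform given $Z$.
- **(T3)** Given $I=0$, the sign $W$ is uniform and independent of $\mathcal C\setminus\mathcal S$. Moreover, $\mathbb E(r_{m_0}W\mid I=0)\ge1-\delta$.

For large $p$, a core model defines a design with the following columns:

- $\lceil\log p\rceil$ exact replicas of each member of $\mathcal C$;
- $D=\lfloor p/(3|\mathcal C|)\rfloor$ masked copies, called *decoys*, of each member of $\mathcal M$;
- independent uniform signs in the remaining columns, of which there are at least $p/2$.

The replicas are needed only to withstand column subsampling.

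**Lemma 5.3** (Traps defeat the sample algorithm). *Suppose the core model is a trap for $(K,\nu)$, with $\nu<1$, and $g^*$ is a fixed positive multiple of $g$. With this design, conclusions (a) and (b) of Theorem 4.3 hold for $(K,\nu)$, with $\eta=5\delta$.*

**Lemma 5.4** (Existence of traps). *Let $\|g\|_1$ be the sum of the absolute coefficients of $g$, and let $C_\delta$ denote a constant depending only on $\delta$.*

*(i) For $K\ge2$ and $0<\nu\le1/2$, there is a trap for $(K,\nu)$ with $\|g\|_1\le C_\delta\sqrt K$.*

*(ii) For any $\mathcal H$ as in Theorem 4.3, one core model is a trap for every pair in $\mathcal H$. If $\mathcal H=\{(K,\nu)\}$, it has $\|g\|_1\le C_\delta\sqrt{K/\nu}$.*

## 6 Conclusion

For large scale additive models, boosting inherits the $1/K$ guarantee of its base trees, and for $K\ge2$ it cannot improve on that guarantee in the worst case. The assumption of a nearly optimal base learner in the classical consistency theorems therefore cannot be dropped, even for sparse linear regression.

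Our examples are worst-case constructions. They use dependent predictors and exact cancellations tied to the given grid of learning rates, so they do not show that failure is typical. Independent predictors, other losses, trees grown leaf by leaf, and variants that rescale the ensemble (Lin, Wang and Xu, 2015) are outside their scope.

---

# Supplementary material

## A Preliminaries

Let $\mathbb P_j$ be the empirical measure of the subsample in round $j$, and put

$$
B=e^{\nu m}\big(1+\|g^*\|_\infty+\max_i|y_i|\big)=O_{\mathbb P}\big(e^{\nu m}\sqrt{\log N}\big).
$$

The largest absolute residual grows by a factor of at most $1+\nu$ per round. Hence, for $j\le m$, the leaf values of $h_j$ and the norm $\|g^*-\hat f_j\|_\infty$ are at most $B$ in absolute value.

**Lemma A.1.** *Fix a function $\varphi$ with $\|\varphi\|\le1$ and $\|\varphi\|_\infty\le3\sqrt K$. Let $\mathcal F$ consist of the linear combinations, with coefficients in $[-B,B]$, of $\varphi$ and at most $m2^K$ indicators of nodes of depth at most $K$. Put*

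$$
e_j=2\sup_{F\in\mathcal F}\big|(\mathbb P_j-\mathbb P)(F^2-2yF)\big|.
$$

*Then $\sum_{j<m}e_j=O_{\mathbb P}(\Delta_N)$.*

*Proof.* Let $\omega_j$ be the supremum of $|(\mathbb P_j-\mathbb P)\psi|$ over

$$
\psi\in\{\mathbf 1_A,\ y\mathbf 1_A,\ \varphi\mathbf 1_A,\ y\varphi,\ \varphi^2\},
$$

where $A$ ranges over intersections of at most $2K$ axis-parallel half-spaces. Expanding $F^2-2yF$ gives $e_j\le C(m2^KB)^2\omega_j$.

The sets $A$ cut out at most $(2p(N+1))^{2K}$ subsets of the sample. Symmetrization and the maximal inequality for finitely many Rademacher averages therefore bound the expected supremum over the first three types of $\psi$ by $C\sqrt{K\log(Np)/(\alpha N)}$. The last two functions have variance $O(K)$, so they obey the same bound. Sum over $j$, apply Markov's inequality, and use the bound on $B$. ∎

## B Main results

### B.1 Oracle inequality

*Proof of Theorem 4.1.* Write

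$$
d_j=g^*-\hat f_j,\qquad D_j=\|d_j\|^2,\qquad \tau=\frac{\|g\|_{\rm TV}^2}{K+3},\qquad b=\|g-g^*\|^2.
$$

We use the identities

$$
d_{j+1}=(1-\nu)d_j+\nu(d_j-h_j),\qquad\mathbb P(F^2-2yF)=\|g^*-F\|^2-\|g^*\|^2.\tag{2}
$$

Let $E=\sum_{j<m}e_j$, with $e_j$ as in Lemma A.1 and $\varphi$ specified below.

*Case 1: $\|g\|^2\le2\tau$.* Take $\varphi=0$. The tree fits the residuals at least as well as the zero function, so $\|d_j-h_j\|^2\le D_j+e_j$. By (2) and convexity,

$$
D_m\le D_0+E\le2b+4\tau+E.
$$

*Case 2: $\|g\|^2>2\tau$.* Take $\varphi=g/\|g\|$ and $\vartheta=\tau/\|g\|^2<1/2$. Since $\|g\|_\infty\le\|g\|+\|g\|_{\rm TV}$, we have $\|\varphi\|_\infty\le1+\sqrt{(K+3)/2}\le3\sqrt K$. Put

$$
a_j=\langle d_j,\varphi\rangle,\qquad V_j=\|d_j-a_j\varphi\|^2=D_j-a_j^2.
$$

Apply Theorem 3.1 to the residuals of round $j$ and the additive function $a_j\varphi$. Both $\hat f_j+h_j$ and $\hat f_j+a_j\varphi$ belong to $\mathcal F$, so

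$$
\|d_j-h_j\|^2\le V_j+\vartheta a_j^2+e_j.
$$

Now apply convexity to the first identity in (2), and then to its projection orthogonal to $\varphi$. This gives

$$
D_{j+1}\le D_j-\tfrac\nu2a_j^2+e_j,\qquad V_{j+1}\le V_j+\nu\vartheta a_j^2+e_j.\tag{3}
$$

The first inequality implies $\nu\sum_{j<m}a_j^2\le2D_0+2E$. Also $V_0\le b$ and $D_0\le2\|g\|^2+2b$. The second inequality then yields, for all $j\le m$,

$$
V_j\le b+2\vartheta D_0+2E\le3b+4\tau+2E=:\bar V.
$$

Substituting $a_j^2\ge D_j-\bar V$ into (3) gives $D_{j+1}\le(1-\nu/2)D_j+\nu\bar V/2+e_j$. Thus $D_m\le e^{-\nu m/2}D_0+\bar V+E$, and Lemma A.1 completes the proof. ∎

*Proof of Corollary 4.2.* Take $g=g^*$. Then $e^{-\nu m/2}\le1/K$, and $\Delta_N$ is at most $N^{-\xi/4}$ times a power of $\log N$. ∎

### B.2 Lower bound and limiting risk

*Proof of Theorem 4.3.* Take $\delta=\eta/5$ and the core model of Lemma 5.4(ii). If $\mathcal H$ is a single pair with $\nu\le1/2$, use Lemma 5.4(i) instead. Set $g^*=g/(2\|g\|_1)$, placing each coefficient on one replica. Lemma 5.3 and a union bound over $\mathcal H$ give (a) and (b). For a single pair, both cases give $\|g\|_1^2\le C_\delta K$, which proves (c). ∎

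*Proof of Corollary 4.4.* The lower bound is Theorem 4.3(b,c) with $\eta=1/2$ and $p=N^3$. The upper bound is Theorem 4.1 with $g=g^*$ and $m$ fixed but arbitrarily large.

It remains to treat $K=1$. Use the empirical norm $\|\cdot\|_N$, and put $b_j=\|h_j\|_N$ and $Y=\|y\|_N=O_{\mathbb P}(1)$. Round $j$ lowers the empirical risk by at least $\nu b_j^2$, so $\nu\sum_jb_j^2\le Y^2$.

Since $h_j$ is the least squares stump, $|\langle y-\hat f_j,h\rangle_N|\le b_j\|h\|_N$ for every stump $h$. On the sample, $g^*$ is a combination of a constant and indicators of half-spaces, with absolute coefficients summing to at most $2$. Hence

$$
\begin{aligned}
\|y-\hat f_j\|_N^2-\|y-g^*\|_N^2&\le2\langle y-\hat f_j,g^*-\hat f_j\rangle_N\\
&\le2b_j\Big(2+\nu\sum_{i<j}b_i\Big)\le2(2+Y)b_j\sqrt{j+1}.
\end{aligned}
$$

For $m\ge2$, some $j<m$ has $(j+1)b_j^2\le Y^2/(\nu\log m)$. Lemma A.1 with $\varphi=g^*$ transfers the resulting bound to $\|\hat f_j-g^*\|^2$. Let $N\to\infty$ and then $m\to\infty$. ∎

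## C Why boosting fails

### C.1 Rotation

*Proof of Lemma 5.1.* Identify $aS+bW$ with the complex number $a+ib$. The $L_2$ inner product becomes the Euclidean one. Put $\mu=\nu/4$, so that $5/\delta\le n\mu\le6/\delta$. For $\psi\in[0,\pi/4]$, let

$$
\omega=1-\mu\sin\psi\,(\sin\psi-i\cos\psi).
$$

Then $1-\mu\sin^2\psi\le|\omega|\le1$ and

$$
\mu\sin\psi/\sqrt2\le\operatorname{Im}\omega\le\arg\omega\le2\mu\sin\psi.
$$

At $\psi=\pi/4$ we have $\arg\omega\ge\mu/2\ge\pi/(2n)$. By continuity, we can choose $\psi$ with $\arg\omega=\pi/(2n)$. For this choice,

$$
\frac\delta8\le\frac{\pi}{4n\mu}\le\sin\psi\le\frac{\pi}{\sqrt2\,n\mu},\qquad|\omega|^n\ge1-\frac{\pi^2}{2n\mu}\ge1-\delta.
$$

Let $d_k=e^{i(k-1)\pi/(2n)}(\sin\psi-i\cos\psi)$. Viewed as a random variable, $d_k$ is centered and bounded by $\sqrt2$. Let the $A_k$ be conditionally independent signs given $(S,W)$, with conditional means $d_k/2$. Each is then uniform.

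Put $x_k=\mathbb E(\rho_k\mid S,W)$. Conditional independence gives

$$
\gamma_k=\tfrac12\langle x_{k-1},d_k\rangle,\qquad x_k=x_{k-1}-\mu\langle x_{k-1},d_k\rangle d_k.
$$

By induction, $x_k=\omega^k$ and $\gamma_k=\frac12|\omega|^{k-1}\sin\psi\ge\delta/20$. In particular, $\mathbb E(\rho_nW)=\operatorname{Im}\omega^n=|\omega|^n\ge1-\delta$. Finally, $\|\rho_k\|^2=\|\rho_{k-1}\|^2-\nu(2-\nu)\gamma_k^2\le1$. ∎

### C.2 From the population to the sample

*Proof of Lemma 5.3.* Rescaling the responses only changes $\sigma$, so assume $g^*=g$. Write $f_m=g-r_m$ for the population fits, $M=\lfloor p/\log^2p\rfloor$, and $|\cdot|$ for the Euclidean norm on $\mathbb R^N$. The core model and $m_0$ stay fixed as $N\to\infty$.

**Step 1: the first $m_0$ trees have the population partitions.** Consider the *forced run*, which uses these partitions but computes its leaf values from the subsamples. Call its fits $\tilde f_m$. There are finitely many leaves, each of positive probability. Induction on $m$ therefore gives

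$$
\max_{m\le m_0}\|\tilde f_m-f_m\|_\infty=O_{\mathbb P}(N^{-1/2}).\tag{4}
$$

The same bound holds when the noise is set to zero.

Fix a node $\mathrm t$ of one of these trees, say in round $m$. Consider the subsample averages of

$$
\mathbf 1_{\mathrm t}\mathbf 1(x_j=\pm1)\qquad\text{and}\qquad(r_m+\varepsilon)\mathbf 1_{\mathrm t}\mathbf 1(x_j=\pm1).
$$

By sub-Gaussian concentration and a union bound, they are within $O_{\mathbb P}(\sqrt{\log(p)/N})$ of their means, uniformly in $j$. Each column has the same joint law with $\mathcal C$ as one of finitely many candidates. It is therefore either constant on $\mathrm t$ or takes both values there with probabilities bounded away from zero. Together with (4), this shows that the empirical scores converge uniformly to the population scores.

The probability that no replica of the population winner is offered at $\mathrm t$ is at most $(1-\alpha)^{\log p}\to0$. By (T1), the actual run agrees with the forced run for $m_0$ rounds, with probability tending to one.

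**Step 2: from an idealized residual, no secret variable is used again.** Call the replicas of members of $\mathcal S$ *secret columns*. For $\mathbf r\in\mathbb R^N$, let $\mathcal B(\mathbf r)$ be the event that boosting, continued from round $m_0$ with residual vector $\mathbf r$, splits on a secret column within $M$ rounds. Let $\mathbf r^\circ$ be the vector of sample values of $r_{m_0}$. We claim that

$$
\mathbb P\big(\mathcal B(\mathbf r^\circ+\boldsymbol\varepsilon)\big)\le|\mathcal S|\,\lceil\log p\rceil\,\frac{M2^K}{D+1}\longrightarrow0.\tag{5}
$$

Fix one secret column $x$, and withhold all other secret columns from the algorithm. Condition on $(Z_i,\varepsilon_i)_{i\le N}$ and on all remaining columns except $x$ and its $D$ decoys. By (T2), this determines the starting residual. It also leaves those $D+1$ columns independent and identically distributed: their $i$th entries are known if $I_i=1$ and are independent uniform signs otherwise.

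By Assumption 1, these $D+1$ columns are equally likely to be used. At most $M2^K$ columns are used in total, so $x$ is used with probability at most $M2^K/(D+1)$.

Now restore all columns, and suppose that the first split on a secret column uses $x$. Withholding the other secret columns changes no decision up to and including that split. Hence $x$ is also used in the run just considered. A union bound over $x$ proves (5).

**Step 3: the same holds from the actual residual.** Condition on all predictors, latent variables and algorithmic randomness, leaving only $\boldsymbol\varepsilon$ random. With probability tending to one, every leaf of the forced run contains subsample points, and we work on that event.

Let $\Pi_m:\mathbb R^N\to\mathbb R^N$ replace each entry by the subsample mean in its leaf of the $m$th forced tree. This map is idempotent and has rank at most $2^K$. Its squared operator norm is the largest ratio of a leaf's sample count to its subsample count, which is $O_{\mathbb P}(1)$. Since $\nu<1$,

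$$
(\mathrm{Id}-\nu\Pi_m)^{-1}=\mathrm{Id}+\frac{\nu}{1-\nu}\Pi_m.
$$

The final residual of the forced run is $\Gamma\mathbf y$, where $\Gamma=(\mathrm{Id}-\nu\Pi_{m_0-1})\cdots(\mathrm{Id}-\nu\Pi_0)$. Both $\Gamma$ and $\Gamma^{-1}$ have norm $O_{\mathbb P}(1)$. Moreover, at most $2m_02^K$ of the eigenvalues $s_i$ of $\Gamma\Gamma^T$ differ from one.

Let $\mathbf g$ be the vector of sample values of $g$. The noiseless version of (4) gives $|\Gamma\mathbf g-\mathbf r^\circ|=O_{\mathbb P}(1)$. The conditional laws $P$ of $\Gamma\mathbf y$ and $Q$ of $\mathbf r^\circ+\boldsymbol\varepsilon$ are Gaussian, and

$$
\mathrm{KL}(P\,\|\,Q)=\frac12\sum_i(s_i-1-\log s_i)+\frac{|\Gamma\mathbf g-\mathbf r^\circ|^2}{2\sigma^2}=O_{\mathbb P}(1).
$$

The data processing inequality gives

$$
P(\mathcal B)\le\frac{\mathrm{KL}(P\,\|\,Q)+\log2}{\log(1/Q(\mathcal B))}.
$$

By (5), $Q(\mathcal B)\to0$ in probability. Thus $P(\mathcal B)\to0$ in probability, and hence in expectation. By Step 1, with probability tending to one the actual run uses no secret column in the $M$ rounds after $m_0$.

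**Step 4: the risk stays large.** On this event, for $m_0\le m\le M$, the difference $\hat f_m-\hat f_{m_0}$ is a function of the non-secret columns. At a new observation with $I=0$, the decoys are independent noise. By (T3), this difference is therefore orthogonal to the unit vector

$$
W(1-I)/\sqrt{1-\kappa}.
$$

Taking inner products with this vector and using (4), we obtain, uniformly in $m$,

$$
\|g-\hat f_m\|\ge\sqrt{1-\kappa}\,(1-\delta)-o_{\mathbb P}(1).
$$

The bound also holds for $m<m_0$, by (4) and the fact that $\|r_m\|$ is non-increasing. Since $(1-\kappa)(1-\delta)^2\ge1-3\delta>(1-5\delta)\operatorname{Var}g$, conclusion (a) follows.

**Step 5: all rounds of plain boosting.** Suppose $p\ge N^3$, and let $\boldsymbol\chi_1,\dots,\boldsymbol\chi_{p'}$ be the independent noise columns, where $p'\ge p/2$. The matrix $\frac1{p'}\sum_j\boldsymbol\chi_j\boldsymbol\chi_j^T$ has unit diagonal. By Hoeffding's inequality, all its other entries are at most $1/(2N)$ in absolute value, with probability at least $1-N^2e^{-N/16}$. Its eigenvalues are then at least $1/2$.

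On this event, every $\mathbf r\in\mathbb R^N$ has squared projection at least $|\mathbf r|^2/(2N)$ on some $\boldsymbol\chi_j$. A CART fit is an orthogonal projection that captures at least as much as any stump. The sample residuals therefore satisfy

$$
|\mathbf r_{m+1}|^2\le\Big(1-\frac\nu{2N}\Big)|\mathbf r_m|^2.
$$

Since $\|h_m\|_\infty\le|\mathbf r_m|$, it follows that $\sup_{m\ge N^2}\|\hat f_m-\hat f_{N^2}\|_\infty=o_{\mathbb P}(1)$. As $N^2\le M$ for large $N$, Step 4 gives conclusion (b). ∎

### C.3 Representing the signal

Both constructions use the following predictors. Let $J$ be uniform on $\{1,\dots,s\}$ and let $\chi$ be a uniform sign, each independent of everything else. Put

$$
z_i^\pm=S\,\mathbf 1(J=i)\pm\chi\,\mathbf 1(J\ne i),\qquad\lambda=2/s.
$$

Then $S=\frac12\sum_i(z_i^++z_i^-)$ is linear in the predictors, with absolute coefficients summing to $s$.

Call $S$, together with the signs $W$ and $A_k$ from Lemma 5.1, the *signal variables*. Below, each residual is the sum of some $\rho_k$ and a second term. That term and the variables defining any non-terminal node are jointly independent of the signal variables and the $z_i^\pm$. The score of $z_i^\pm$ is therefore always

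$$
|\mathbb E(\rho_kS)|/s\le\lambda/2.\tag{6}
$$

We also use the *masked pair* $Ix\pm(1-I)\chi'$ of a sign $x$, where $\chi'$ is a fresh uniform sign. Each member is a masked copy of $x$, and their average is $Ix$. Including the pair in $\mathcal C$ thus makes $Ix$ a linear term.

Recall that $\gamma_k\ge\delta/20=2\kappa$. We always take $s$ large enough that $\lambda\le\kappa^2/2$.

### C.4 A trap whose size does not depend on the learning rate

*Proof of Lemma 5.4(i).* **Variables.** Take the signal variables of Lemma 5.1. Let $\zeta,w_1,\dots,w_{K-2}$ be uniform signs such that these signs, $I$ and the vector of signal variables are independent.

Let the gates $u_1,\dots,u_n$ be masked copies of $\zeta$, and let the keys be $v_k=u_kA_k$. The collection $\mathcal C$ consists of the gates, the keys, the $z_i^\pm$, the $w_i$ and a masked pair of $\zeta$. Let $\mathcal S=\mathcal M$ consist of the gates and keys.

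**Coefficients.** Define

$$
c_k=\lambda\Big(1+\frac{\kappa\nu}{1-\nu}\Big)^{n-k},\qquad b=\frac{(1-\nu)\lambda}{\kappa},\qquad B_k=b+\nu\sum_{l=k}^nc_l.
$$

Downward induction on $k$ gives

$$
\kappa B_{k+1}=(1-\nu)c_k\qquad(1\le k\le n).\tag{7}
$$

Since $\nu\le1/2$ and $n\nu\le21/\delta$, we have $\lambda=c_n<\dots<c_1\le e^{21/20}\lambda<3\lambda$. Consequently $B_1\le3\lambda/\kappa$.

Choose distinct numbers $a_1,\dots,a_{K-2}$ with $3\lambda<(1-\nu)^na_i\le6\lambda$. Put

$$
G_k=bI\zeta+\nu\sum_{l=k}^nc_lu_l,\qquad g=S+\sum_ia_iw_i+G_1.
$$

Since $(1-\nu)^{-n}\le e^{42/\delta}$, we have $\|g-S\|^2\le C_\delta K\lambda^2$ and $\|g\|_1\le s+C_\delta K\lambda$. Choose $s$ to be a sufficiently large multiple of $\lceil\sqrt K\rceil$, with the multiple depending only on $\delta$. Then $1\le\operatorname{Var}g\le1+\delta$ and $\|g\|_1\le C_\delta\sqrt K$.

**Trees.** We prove by induction that

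$$
r_{k-1}=\rho_{k-1}+(1-\nu)^{k-1}\sum_ia_iw_i+G_k\qquad(1\le k\le n+1).\tag{8}
$$

Assume (8) for some $k\le n$. At a node defined only by some of the $w_i$, the scores are as follows.

- Each remaining $w_i$ has score greater than $3\lambda$.
- For $l\ge k$, the gate $u_l$ has score $\kappa B_k+(1-\kappa)\nu c_l$. This is uniquely largest at $l=k$, where it equals $c_k$ by (7).
- Every other masked copy of $\zeta$ has score $\kappa B_k<c_k$. This includes the earlier gates and the masked copies of all gates.
- Keys and their masked copies have score zero, since $A_l$, $u_l$ and $I\zeta$ are centered and the signal variables are independent of the gates, $I$ and $\zeta$.

By (6), the tree therefore splits on the $K-2$ variables $w_i$ in decreasing order of $a_i$, and then on $u_k$.

One level remains. There $v_k=\pm A_k$, so its score is $\gamma_k\ge2\kappa$. For $l\ne k$ we have $\mathbb E(u_l\mid u_k)=\mathbb E(I\zeta\mid u_k)=\kappa u_k$. Hence every other key, and every masked copy of a key, has score at most $\kappa$. A masked copy of $\zeta$ has score at most $\|G_k\|_\infty\le3\lambda/\kappa<2\kappa$. With (6), this makes $v_k$ the unique winner.

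The leaves record exactly the values of the $w_i$, $u_k$ and $A_k$. The fitted tree is therefore

$$
\gamma_kA_k+(1-\nu)^{k-1}\sum_ia_iw_i+c_ku_k.
$$

Subtracting $\nu$ times this function proves (8) for $k+1$. Thus (T1) holds with $m_0=n$.

**Secrecy.** The final residual is

$$
r_n=\rho_n+(1-\nu)^n\sum_ia_iw_i+bI\zeta.
$$

Let $Z$ contain the signal variables, $J,I,\zeta$, the $w_i$, and the auxiliary signs in the $z_i^\pm$ and the masked pair. On $\{I=1\}$, it determines all gates and keys. On $\{I=0\}$, each gate and each key is uniform given $Z$. This proves (T2).

The non-secret variables and $I$ are jointly independent of $W$, and $\mathbb E(r_nW\mid I=0)=\mathbb E(\rho_nW)\ge1-\delta$. This proves (T3). ∎

### C.5 One trap for a whole grid

We give each grid point its own sequence of gates and keys. The first tree changes the scores in a way that depends on $\nu$, and this selects the appropriate sequence.

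*Proof of Lemma 5.4(ii).* **Variables.** For each $c=(K_c,\nu_c)\in\mathcal H$, take $W_c,A_{c,1},\dots,A_{c,n_c}$ from Lemma 5.1. Use a common $S$, and make these families conditionally independent given $S$.

The gates are now independent uniform signs. The vector of gates, $I$ and the vector of signal variables are independent. For each $c$ and $k\le n_c$, create an ordered block $U_{c,k}$ of $K_c-1$ gates and a key

$$
v_{c,k}=A_{c,k}\prod_{u\in U_{c,k}}u.
$$

Call the last gate of each block *final*. Give each gate $u$ in these blocks the tier $T_u=K_c$ and the label $\nu_u=\nu_c$.

Let $L$ be the least common multiple of the depths in $\mathcal H$, and let $\bar K$ be their maximum. Add fewer than $L$ extra gates to each tier so that its size is a multiple of $L$. Add a top tier $\bar K+1$ consisting of $L-1$ extra gates. Extra gates have label zero and belong to no block.

Give the gates distinct integer indices $i_u$, so that those belonging to each $c$ are consecutive, block by block and in order. For a small parameter $\theta>0$, define

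$$
\ell_u(\nu)=1+\theta T_u+\theta^2\nu_u(2\nu-\nu_u)-\theta^3i_u,\qquad\ell_e=1+\theta(\bar K+2).
$$

Add a sign $e$, the *selector*, whose conditional mean given all other variables is

$$
-\frac{2\theta^2}{\kappa\ell_e}\,I\sum_u\nu_uu.
$$

It is uniform, and $\mathbb E(eu)=-2\theta^2\nu_u/\ell_e$.

Let $\mathcal C$ consist of the gates, the keys, $e$, the $z_i^\pm$ and a masked pair of each final gate. Let $\mathcal M$ consist of the final gates and the keys.

**Coefficients.** Put

$$
g=S+a_ee+\sum_ua_uu+\sum_{u\text{ final}}b_uIu.
$$

For final gates, prescribe $a_u=\nu_u\lambda\ell_u(\nu_u)$. Determine the remaining coefficients from the linear equations

$$
\mathbb E(ge)=\lambda\ell_e,\qquad\mathbb E(gu)=\lambda\ell_u(0)\quad\text{for every gate }u.
$$

At $\theta=0$ this system is diagonal and nonsingular. Its solution is $a_e=\lambda$, $a_u=\lambda$ for non-final gates, and $b_u=(1-\nu_u)\lambda/\kappa$. It therefore has a solution, continuous in $\theta$, for all small $\theta$.

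Let $G$ be the number of gates. For small $\theta$, we have $\|g-S\|^2\le C_\delta G\lambda^2$ and $\|g\|_1\le s+C_\delta G\lambda$. Taking $s$ to be a large multiple of $\lceil\sqrt G\rceil$ gives $1\le\operatorname{Var}g\le1+\delta$ and $\|g\|_1\le C_\delta\sqrt G$. For a single pair, $G\le(n_c+2)K\le C_\delta K/\nu$, as required.

**Trees.** Fix $c=(K,\nu)\in\mathcal H$, and list the gates in decreasing order of $\ell_u(\nu)$. Note that $\nu_u(2\nu-\nu_u)=\nu^2-(\nu-\nu_u)^2$. For small $\theta$, the list is therefore ordered first by decreasing tier, then by increasing $|\nu-\nu_u|$, and then by index. In particular, the gates of $c$ come first in tier $K$.

We claim that, for small $\theta$, population boosting proceeds in two stages.

1. It splits on $e$ and then on the gates in tiers above $K$, in list order, using $K$ variables per tree. The number of these variables is a multiple of $K$.
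2. For $k=1,\dots,n_c$, it grows a tree that splits on the gates of $U_{c,k}$ and then on $v_{c,k}$.

In each tree, all nodes of a given depth use the same variable. Each tree also contains at most one final gate, because blocks in tiers above $K$ have at least $K$ gates.

We first compute the residuals along this sequence of partitions, and then verify that the partitions are greedy.

The conditional means of $e$ and $Iu$ given the gates are linear in the gates. The top-tier gates are independent of all other variables. It follows by induction that each stage 1 tree fits $\sum_x\mathbb E(rx)x$, where $r$ is the current residual and the sum is over the tree's $K$ variables. The $k$th stage 2 tree fits

$$
\gamma_kA_{c,k}+\sum_{u\in U_{c,k}}\mathbb E(ru)\,u,
$$

where $\gamma_k$ and $\rho_k$ are those of Lemma 5.1 for $c$. Every residual thus has the same form as $g$, with $S$ replaced by some $\rho_k$, updated coefficients $a_e,a_u$, and unchanged $b_u$.

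After the first tree, each unused gate has

$$
\mathbb E(ru)=\lambda\ell_u(0)-\nu\lambda\ell_e\,\mathbb E(eu)=\lambda\ell_u(\nu).\tag{9}
$$

This value does not change until the gate is used. It is exactly the gate's score at any node defined by other gates.

In the first tree, $e$ beats every gate at the root. Below the root, the remaining top-tier gates have exact scores $\lambda\ell_u(\nu)$. The other gates have scores $\lambda(1+\theta T_u)+O(\theta^2)$, because the joint law is within $O(\theta^2)$ of one in which $e$ is independent. Thus, among the unused gates and the unused selector, the claimed choice is always the unique best.

It remains to exclude the other candidates. Along the claimed partitions, all scores are continuous in $\theta$. At $\theta=0$, the selector is independent of the other variables, and each claimed split on a gate or on $e$ has score $\lambda$. The other scores at $\theta=0$ are as follows.

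- A gate or selector used in an earlier tree has score $(1-\nu)\lambda$.
- Each $z_i^\pm$ has score at most $\lambda/2$, by (6).
- A masked copy of a final gate $u$ that is not fixed by the node has score $|\kappa a_u'+(1-\nu_u)\lambda|$. Here the current coefficient $a_u'$ is $\nu_u\lambda$ or $(\nu_u-\nu)\lambda$, so the score is less than $\lambda$.
- If the node fixes the final gate $u$, it fixes no other final gate. A masked copy of $u$ then has score $\kappa(1-\kappa)b_u/\sqrt{1-\kappa^2}\le(1-\nu_u)\lambda$.
- A key and its masked copy have score zero unless the node fixes the key's entire block.

An entire block is fixed only at the last split of a stage 2 tree. There the key has score $\gamma_k\ge2\kappa>\lambda$, while its masked copy has score $\kappa\gamma_k$.

These comparisons are strict and finite in number. They therefore persist for small $\theta>0$, simultaneously for all $c\in\mathcal H$. This proves the claim and (T1), with $m_0$ the total number of trees in the two stages.

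**Secrecy.** Let $\mathcal S$ consist of the final gates and keys of $c$, and let $W=W_c$. By (9), the coefficient of each such gate in $r_{m_0}$ is

$$
a_u-\nu\lambda\ell_u(\nu)=0.
$$

Let $Z$ contain the signal variables, $J,I,e$, the non-secret gates, the products $Iu$ for secret gates, and the auxiliary signs in the $z_i^\pm$ and the masked pairs. Then $Z$ determines every variable listed in (T2). On $\{I=0\}$, the selector carries no information about the gates, so each secret gate and each secret key is uniform given $Z$. This proves (T2).

Finally, the non-secret variables and $I$ are jointly independent of $W_c$, and

$$
\mathbb E(r_{m_0}W_c\mid I=0)=\mathbb E(\rho_{n_c}W_c)\ge1-\delta.
$$

This proves (T3). ∎
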